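# Lower Bounds on Roadmap Size in Gaussian Belief Space for Minimum Sensing Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many vertices a belief roadmap needs to solve the minimum sensing navigation problem in $\mathbb R^d$ to accuracy $\varepsilon$. The IG-PRM* algorithm uses uniform samples and "move and sense" edges, and we ask how much other choices could gain. For $d\ge3$, we prove that a roadmap chosen independently of the obstacles, with polynomially many edges, needs $\varepsilon^{-\kappa+o(1)}$ vertices in the worst case, where $\kappa=(3d^2+5d-3)/4$. This holds for every sampler and every local planner, and $\kappa$ exceeds the dimension $d(d+3)/2$ of the belief space. With the edges of IG-PRM*, the exponent is at least $\kappa+3/4$.

We then give upper bounds for bounded instances with a lossless, well-conditioned optimal path. If that path senses at a rate bounded above and below, uniform sampling with polygonal edges attains the exponent $\kappa$, so the lower bound is sharp on this class. Without the rate condition, uniform sampling with straight edges attains $\kappa+d/2+1/4$.

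## 1 Introduction

A robot that pays for its measurements must plan its route and its uncertainty together. Pedram, Funada and Tanaka (2022) formulated this as a shortest path problem over Gaussian beliefs, with a cost that adds travel distance to acquired information. Zinage, Pedram and Tanaka (2023) proposed the roadmap algorithm IG-PRM* for it and studied its asymptotic optimality. They left faster convergence as future work.

There are two natural ways to accelerate a roadmap method. One is to spread the samples more evenly. The other is to use a better local planner, for instance one that senses while moving. The belief space has dimension $N=d(d+3)/2$, so about $\varepsilon^{-N}$ points cover a bounded part of it at resolution $\varepsilon$. One might expect this many vertices to suffice if the edges are good enough.

We show that they do not suffice when $d\ge3$. Obstacles can force small oscillations in the direction along which the robot senses. These move $d(d-1)/2$ covariance entries that are costly to correct, and the roadmap has to resolve those entries at scale $\varepsilon^{3/2}$. The optimal exponent is therefore $\frac34d^2+O(d)$, whereas $N=\frac12d^2+O(d)$.

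## 2 Related work

### 2.1 Belief space motion planning

Prentice and Roy (2009) and Bry and Roy (2011) propagate covariances along graphs of sampled states. Ho, Sunberg and Lahijanian (2022) sample beliefs directly, as does IG-PRM*. The closest work to ours is Zinage et al. (2023), whose model and covariance sampler we use, but whose optimality theorem we do not need. We know of no earlier lower bound on roadmap size for this cost.

### 2.2 Sample complexity of roadmaps

Karaman and Frazzoli (2011) proved asymptotic optimality of PRM*. Janson, Ichter and Pavone (2018) bound its suboptimality in terms of the dispersion of the samples. Tsao, Solovey and Pavone (2020) prove a lower bound for all Euclidean sample sets by placing an instance in a region without samples. A covering argument of that kind, applied at resolution $\varepsilon$, stops at the exponent $N$. Schmerling, Janson and Pavone (2015) use anisotropic sampling cells to obtain guarantees for driftless systems.

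Our proof combines several established ideas: verification functions (Vinter 2000), steering by oscillating inputs (Murray and Sastry 1993), random hard instances (Yao 1977), and counting over nested cubes as in porosity estimates (Mattila 1995).

### 2.3 Technical contributions

1. For $d\ge3$, we prove the lower bound $\varepsilon^{-\kappa+o(1)}$ for obstacle-independent roadmaps with polynomially many edges. The edges may be arbitrary paths, and the roadmap may depend on the start and the goal.
2. For the edges of IG-PRM*, we raise the exponent to $\kappa+3/4$.
3. We attain $\kappa$ on the steady instances defined in Section 4, and $\kappa+d/2+1/4$ on all admissible instances.

For example, when $d=3$ the belief space has dimension $9$. The optimal exponent for steady instances is $39/4$, and no obstacle-independent sampler brings IG-PRM* below $21/2$.

### 2.4 Outline of the paper

Sections 3 and 4 describe the model. Section 5 states the algorithm and the theorems. Sections 6 and 7 prove the lower and upper bounds, and Section 8 concludes.

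### 2.5 Notation and convention

The space of symmetric matrices is $\mathbb S^d$, with trace inner product $\langle\cdot,\cdot\rangle$. Norms are Euclidean or Frobenius. We split $P\in\mathbb S^d$ into blocks $P_{11}\in\mathbb R$, $P_{21}\in\mathbb R^{d-1}$ and $P_{22}\in\mathbb S^{d-1}$, and write $x=(x_\perp,x_d)$. Put
$$m=\frac{d(d-1)}2,\qquad N=2d+m,\qquad \kappa=2d+\frac{3m}2-\frac34 .$$
The model parameters are $d$, $W\succ0$, $\alpha>0$, $\chi>0$, and $\rho,R$ with $0<4\rho d<R$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on these parameters and on the bound $L$ of Section 4.

## 3 Preliminaries

### 3.1 Gaussian belief space

A belief is a pair $b=(x,P)$ with $P\succ0$. In a transition from $b$ to $b'$, the mean moves straight to $x'$ while the covariance grows linearly to $\hat P=P+|x'-x|W$. The covariance then jumps to $P'$. The cost is $\mathcal D=|x'-x|+\alpha\mathcal D_{\rm info}$, where
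$$\mathcal D_{\rm info}=\min_{0\prec X\preceq \hat P,\ X\preceq P'}\tfrac12\log\frac{\det\hat P}{\det X}
=\tfrac12\sum_i\log^+\lambda_i(P'^{-1}\hat P).\tag{1}$$
The second equality and the triangle inequality for $\mathcal D$ are Lemma 1 and Theorem 1 of Pedram et al. (2022). By (1), $\mathcal D_{\rm info}$ is nondecreasing in $\hat P$.

For a closed obstacle set $\mathcal X_{\rm obs}$ with complement $\mathcal X_{\rm free}$, let
$$\phi_o(b)=(o-x)^\top P^{-1}(o-x),\qquad \phi=\inf_{o\in\mathcal X_{\rm obs}}\phi_o .$$
A belief is *free* if $\phi(b)\ge\chi^2$, that is, if its open confidence ellipsoid lies in $\mathcal X_{\rm free}$.

### 3.2 Chains and paths

A *chain* is a finite sequence of transitions, and its cost is the sum of theirs. A *path* $\gamma$ is a belief curve of bounded variation with continuous mean and uniformly positive definite covariance. Its cost $c(\gamma)$ is the supremum over partitions of $\sum_k\mathcal D(\gamma(t_k),\gamma(t_{k+1}))$. A chain or path is *collision-free* if every belief along it is free.

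A path is *lossless* if $Q=sW-P$ is nondecreasing in the order $\preceq$, where $s$ is the distance traveled by the mean. The increments of $Q$ record the covariance removed by sensing.

**Lemma 1.** For every path $\gamma$ and $\delta>0$, there is a chain with the same endpoints and cost at most $c(\gamma)+\delta$ that is collision-free for every obstacle set for which $\gamma$ is.

*Proof.* See Appendix A.

It is convenient to let $s$ run ahead of the distance traveled. A *lift* is a Lipschitz curve $z=(x,s,Q)$ whose derivative lies in the convex cone
$$\mathcal C=\{(\xi,\sigma,S):|\xi|\le\sigma,\ S\succeq0\}$$
and whose projection $\pi z=(x,sW-Q)$ is a path. Define
$$F(P)=1+\tfrac\alpha2\operatorname{Tr}(WP^{-1}),\qquad
J(z)=\tfrac\alpha2\log\frac{\det P_{\rm start}}{\det P_{\rm end}}+\int F(P)\,ds .$$

**Lemma 2.** Every lift satisfies $c(\pi z)\le J(z)-\int(ds-|dx|)$. If $ds=|dx|$, then $c(\pi z)=J(z)$.

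*Proof.* See Appendix B.

## 4 Problem Formulation

An instance consists of $\mathcal X_{\rm obs}$ and two beliefs $b_{\rm init},b_{\rm final}$. Its value $c^\star$ is the infimum of the costs of collision-free paths between them. We call it *$L$-admissible* if:

- $\mathcal X_{\rm free}\subset\{|x|<L\}$, $c^\star\le L$, and $|x_{\rm final}-x_{\rm init}|\ge1/L$;
- there is a lossless Lipschitz optimal path on which $P\succeq4\rho I$ and $\operatorname{Tr}P\le R$.

The covariance bounds are those of Zinage et al. (2023). Instantaneous measurements are allowed, as segments with constant mean. The instance is *$L$-steady* if this path also satisfies $ds/L\le d\operatorname{Tr}Q\le L\,ds$.

A *roadmap* is a finite directed multigraph $G=(V,E)$. Its vertices are beliefs and include $b_{\rm init}$ and $b_{\rm final}$. Each edge carries a path or a chain between its endpoints. Let $Y(G)$ be the least total cost of a walk from $b_{\rm init}$ to $b_{\rm final}$ along collision-free edges. We ask how large $V$ must be to obtain $Y(G)\le c^\star+\varepsilon$ when $G$ is chosen before the obstacles are seen.

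## 5 Algorithm and Main Results

### 5.1 Lower bound

**Theorem 1.** Let $d\ge3$. There are $L_0$, $b_{\rm init}$ and $b_{\rm final}$, depending only on the model parameters, with the following property. For every $\beta>0$ there are $\beta'>0$ and, for each small $\varepsilon$, a random $L_0$-steady instance with these endpoints such that
$$\mathbb P\big(Y(G)\le c^\star+\varepsilon\big)\to0\qquad(\varepsilon\to0).$$
The convergence is uniform over roadmaps $G$ with $|E|\le\exp(\varepsilon^{-\beta'})$ that satisfy either

(a) $|V|\le\varepsilon^{-\kappa+\beta}$, or

(b) every edge is a single transition and $|V|\le\varepsilon^{-\kappa-3/4+\beta}$.

**Remark 1.** By conditioning, the theorem covers random roadmaps that are independent of the obstacles. It also covers IG-PRM* and Lossless IG-PRM* with any connection radius, although these draw their means from $\mathcal X_{\rm free}$. Our free spaces all contain a fixed ball. Under rejection sampling, $n$ accepted samples therefore lie among $O(n)$ unrestricted ones with probability tending to one, and we may join all pairs of those.

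### 5.2 Upper bound

Let $\mathcal K=\{(x,P):|x|\le L+1,\ \rho I\preceq P\preceq2RI\}$.

**Algorithm 1** (parameters $n,\varepsilon,r$).

1. Let $V$ consist of $b_{\rm init}$, $b_{\rm final}$ and $n$ independent samples, uniform for Lebesgue measure on $\{|x|<L\}\times\{P\succ0:\rho d<\operatorname{Tr}P\le R\}$.
2. Join each ordered pair of vertices whose means are within distance $r$. The *straight* version uses the line segment in $(x,P)$. The *polygonal* version uses every polygonal path with at most two corners, taken from a grid of mesh $\varepsilon^2$ in $\mathcal K$.
3. Discard colliding edges and return a shortest walk.

The number of edges is polynomial in $n$ and $1/\varepsilon$. Corners are not vertices, since a walk cannot change edges there.

**Theorem 2.** Let $d\ge2$, fix $L$, and choose a row of the following table.

| Instance | Edges | Exponent $k$ |
|---|---|---|
| $L$-steady | polygonal | $\kappa$ |
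| $L$-steady | straight | $\kappa+1/4$ |
| $L$-admissible | straight | $\kappa+d/2+1/4$ |

There is a constant $C$ such that, for large $n$, Algorithm 1 with $\varepsilon=C(\log n/n)^{1/k}$ and $r\ge C\sqrt\varepsilon$ satisfies $Y(G)\le c^\star+C\varepsilon$ with probability at least $1-n^{-2}$ on each such instance.

Thus, for $d\ge3$ and $L\ge L_0$, the optimal number of vertices for $L$-steady instances is $\varepsilon^{-\kappa+o(1)}$ among randomized obstacle-independent roadmaps with polynomially many edges.

## 6 Lower Bound for Every Roadmap

### 6.1 Outline of the proof

We take the free space to be the region swept by the ellipsoids of a prescribed path. Every near-optimal chain must follow that path, and $m$ coordinates of its error have total variation $O(\varepsilon)$ (Lemma 4).

An oscillation of the sensing direction over a length $T$ moves these coordinates by about $T^3$. A chain can typically correct only $\varepsilon T$ over that length. We therefore insert independent random oscillations at many scales $T\gg\sqrt\varepsilon$.

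The finest oscillations force a vertex roughly every $\sqrt\varepsilon$ units of length (Lemma 6). The others prevent the chain from using the places where vertices are concentrated (Lemma 7).

### 6.2 Construction of the obstacles

Rotate coordinates so that $W=\operatorname{diag}(w_1,\dots,w_d)$, and fix $p\in(4\rho,R/d)$. Put
$$\bar b=(0,pI),\qquad \bar v=\sqrt{w_1}\,e_1,\qquad \bar g=(e_d,\ W-\bar v\bar v^\top).$$
For small $\eta>0$, a *track* is a smooth curve $b^\star(t)=(x^\star,P^\star)$, $|t|\le\eta$, with $b^\star(0)=\bar b$ and
$$x^{\star\prime}=u,\quad P^{\star\prime}=W-vv^\top,\quad |u|=1,\quad u(0)=e_d,\quad v(0)=\bar v,\quad |u'|,|v'|\le\eta .$$
Let $\mathcal X_{\rm free}$ be the union of its ellipsoids. Set $b_{\rm init}=\bar b$ and $b_{\rm final}=b^\star(t_f)$, where $0<t_f\le\eta^2$. Let $J^\star=O(\eta^2)$ be the cost of the track between these beliefs. Constants in this subsection do not depend on $\eta$.

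**Lemma 3.** There is a diagonal matrix $H$ with $H_{11}=\alpha w_1/(2p^2)$ such that the following holds for all small $\eta$ and all tracks. If $b^\star(t)+\Delta$ is free, where $\Delta=(\Delta x,\Delta P)$, $\Delta x\perp u(t)$ and $|\Delta|\le\sqrt\eta$, then
$$-\langle H,\Delta P\rangle\ge c|\Delta|.$$

*Proof.* See Appendix C. This is where $d\ge3$ is used.

Consider a collision-free chain from $b_{\rm init}$ to $b_{\rm final}$ of cost at most $J^\star+\eta^2$. Its means stay within $O(\eta^2)$ of the origin. Its ellipsoids lie in a ball of radius $\chi\sqrt p+O(\eta)$, so $P\preceq(p+O(\eta))I$. By (1), $\log\det P\ge d\log p-O(\eta^2)$. Hence $P=pI+O(\eta)$ along the chain.

Parametrize the chain by distance traveled $s$, with a dot denoting $d/ds$. Let $x^\star(t)$ be the unique nearest track mean to $x(s)$, and put $\Delta=b-b^\star(t)$. Then $\Delta x\perp u$, $|\Delta|=O(\eta)$, and
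$$\dot t=\frac{\langle \dot x,u\rangle}{1-\langle\Delta x,u'\rangle}=1-\tfrac12|\dot x-u|^2+O(\eta|\Delta|).\tag{2}$$
At each jump, let $X$ be the minimizer in (1), and put $S=\hat P-X\succeq0$ and $\Gamma=P'-X\succeq0$.

Write $v=(v_1,\tilde v)$ and define the $(d-1)\times d$ matrix $B(t)=[-\tilde v/v_1\ \ I]$, so that $Bv=0$. Set $A=B\,\Delta P\,B^\top$. For an interval $I$ of values of $s$, let
$$\mu(I)=\int_I\big(|\dot x-u|^2+|\Delta|\big)ds+\sum_{\text{jumps in }I}\big(\operatorname{Tr}BSB^\top+\operatorname{Tr}\Gamma\big).$$

**Lemma 4.** Let $\eta$ be small. If the chain has cost $J^\star+\delta$ with $\delta\le\eta^2$, then the total mass of $\mu$ is at most $C\delta$. The variations of $t-s$ and of $A$ on any interval $I$ are at most $C\mu(I)$. Moreover, $c^\star=J^\star$.

*Proof.* The gradient of $F$ at $pI$ is $-\alpha W/(2p^2)$. Hence $H+\nabla F(pI)=0\oplus H_1$ for some $H_1\in\mathbb S^{d-1}$. Put
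$$\Lambda(t)=B^\top(\lambda I+tH_1)B .$$
Choose $\lambda>0$ small, and then $\eta$ small. We obtain
$$\Lambda v=0,\quad \tfrac\lambda2B^\top B\preceq\Lambda\preceq\tfrac{\alpha}{8p}I,\quad \langle\Lambda,W\rangle\le\tfrac14,\quad \Lambda'=H+\nabla F(pI)+O(\eta).$$
Along the chain, define
$$\Phi=\int_0^tF(P^\star)+\langle\Lambda(t),\Delta P\rangle,\qquad f=F(P^\star)+\langle\Lambda',\Delta P\rangle-\langle\Lambda,W\rangle .$$
Then $1/2\le f\le C$. Between jumps, $\dot\Phi=\dot t f+\langle\Lambda,W\rangle$. By (2) and Lemma 3,
$$\begin{aligned}F(P)-\dot\Phi&=(1-\dot t)f+F(P)-F(P^\star)-\langle\Lambda',\Delta P\rangle\\
&=(1-\dot t)f-\langle H,\Delta P\rangle+O(\eta|\Delta|)\ \ge\ c\big(|\dot x-u|^2+|\Delta|\big).\end{aligned}$$
At a jump, $\Phi$ changes by $\langle\Lambda,\Gamma-S\rangle$. Concavity of $\log\det$ gives
$$g:=\log\frac{\det P'}{\det X}\ge\operatorname{Tr}(P'^{-1}\Gamma)\ge\frac{\operatorname{Tr}\Gamma}{2p}.$$
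Telescoping (1) shows that the chain has cost
$$\tfrac\alpha2\log\frac{\det P_{\rm init}}{\det P_{\rm final}}+\int F(P)\,ds+\tfrac\alpha2\sum g .$$
The total change of $\Phi$ is $\int_0^{t_f}F(P^\star)$. Using Lemma 2 for $J^\star$, we get
$$\delta=\int(F(P)-\dot\Phi)\,ds+\sum\Big(\tfrac\alpha2g-\langle\Lambda,\Gamma\rangle+\langle\Lambda,S\rangle\Big)\ge c\,\mu(\mathbb R).$$
In particular $\delta\ge0$. Since the track is collision-free, Lemma 1 gives $c^\star=J^\star$.

The bound on $t-s$ follows from (2). Since $Bv=0$, we have $\dot A=(1-\dot t)BWB^\top+O(|\Delta|)$, and the jumps of $A$ are $B(\Gamma-S)B^\top$. This bounds its variation. ∎

From now on $\eta$ is fixed, and constants may depend on it.

### 6.3 Construction of the random track

Call $x_d$ the *height* of a belief, and define its *offset* by
$$a(b)=b-\bar b-x_d\,\bar g .$$
Offsets have $N-1$ coordinates, grouped as $a_\perp,a_{11},a_{21},a_{22}$. We specify a track by its slope $dx_\perp/dx_d$ and by $v$, as functions of height. By default the slope is zero and $v=\bar v$, which keeps the offset constant. Let $\tau=\eta^2/4$.

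**Bumps.** Fix a smooth $\omega:\mathbb R\to\mathbb R^{d-1}$, supported in $(1/2,1)$, with $\int\omega=0$ and $\int\omega\omega^\top=I$. A *bump* of length $T$ with parameter $Z\succ0$ has zero slope and
$$v=\big(\sqrt{w_1},\ TZ^{1/2}\omega(r/T)\big),$$
where $r\in[0,T]$ is the height from its start. Its only net effect on the offset is to add $-T^3Z$ to $a_{22}$. During the bump, $a_\perp$ and $a_{11}$ are constant, $a_{21}$ varies by $O(T^2)$, and $a_{22}$ varies by $O(T^3)$.

Fix a coordinate cube $\mathcal Z$ of positive definite matrices, with center $Z_0$ and side $c_0$. Take it so close to zero that these bumps satisfy $|v'|\le\eta/2$.

**Steering.** Fix a smooth $\psi$ supported in $(0,\tau/2)$ with $\int\psi=1$. On the first half of a bump of length $\tau$, use slope $\xi\psi$ and $v=\bar v+\zeta\psi$, where $\xi\in\mathbb R^{d-1}$ and $\zeta\in\mathbb R^d$. The change in offset is a smooth function of the parameters, equal to
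$$\big(\xi,\ -\bar v\zeta^\top-\zeta\bar v^\top-\tau^3(0\oplus Z)\big)+O(|\xi|^2+|\zeta|^2).$$
Its derivative at $(0,0,Z_0)$ is invertible. Let $\theta_0$ be its value there. For some $c_1>0$, every change within distance $2c_1$ of $\theta_0$ can therefore be realized within the bounds required of a track.

**The track.** Fix an integer $q\ge6$, on which constants may also depend. Let $M\to\infty$ through the integers, and put
$$h=\tau M^{-q},\qquad \varepsilon=h^2,\qquad T_j=hM^j .$$
On heights $[0,\tau]$, steer to an offset $\theta$ that is uniform in the ball of radius $c_1$ about $\theta_0$.

Declare $[\tau,2\tau]$ to be a *live* interval of level $q$. Split each live interval of level $j\ge3$ into $M$ half-open children of length $T_{j-1}$. On the first child place a bump, called the bump of that interval, with an independent uniform parameter in $\mathcal Z$. The other children are live intervals of level $j-1$. Live intervals of level $4$ are called *slots*. There are $(1-o(1))M^{q-4}$ of them.

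These bumps change the offset by $O(M^{-3})$ in total. On $[2\tau,3\tau]$ we can therefore steer to the offset $2\theta_0$, and we place $b_{\rm final}$ at height $3\tau$. Both endpoints are then deterministic. Since $|v|^2$ is close to $w_1$, Lemma 4 shows that the instance is $L_0$-steady for a fixed $L_0$.

### 6.4 Location of near-optimal chains

Fix a roadmap with at most $e^M$ edges. Before drawing the track, use Lemma 1 to replace each path edge by a chain, at extra cost at most $\varepsilon/|V|$.

Call a chain *good* if it is a collision-free walk in this roadmap from $b_{\rm init}$ to $b_{\rm final}$, repeats no vertex, and has cost at most $c^\star+2\varepsilon$. If $Y(G)\le c^\star+\varepsilon$, a good chain exists.

For a good chain, Lemma 4 gives $\mu(\mathbb R)=O(\varepsilon)$. It also gives $|A|=O(\varepsilon)$, because $A$ starts at zero. On heights $[\tau,2\tau]$ the track mean is parallel to $e_d$, so a belief and its nearest track point have the same height. Shift the origin of $s$ so that $s=x_d+O(\varepsilon)$ there. We may then read live intervals as intervals of $s$.

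A live interval $I$ of level $j$ is *calm* if $\mu(I)\le M\varepsilon T_j=h^3M^{j+1}$. At each level, the intervals that are not calm have total length $O(1/M)$. For a slot $I$, let $Z_I$ be the value of $a_{22}$ on the track at the midpoint of $I$.

**Lemma 5.** For large $M$, every belief of a good chain with $s$ in the middle third of a calm slot $I$ has height in $I$ and satisfies
$$|a_\perp-\theta_\perp|+|a_{21}-\theta_{21}|\le h^2M^7,\qquad |a_{11}-\theta_{11}|\le h^{3/2}M^3,\tag{3}$$
$$a_{22}=Z_I+A+O(h^3M^8).\tag{4}$$

*Proof.* The claim about height follows from $s=x_d+O(\varepsilon)$. Outside its first child, $I$ contains only bumps of length $T_2$. There $|\tilde v|=O(T_2)$, and the track has
$$a_\perp=\theta_\perp,\quad a_{11}=\theta_{11},\quad a_{21}=\theta_{21}+O(T_2^2),\quad a_{22}=Z_I+O(MT_2^3).$$
It remains to estimate $\Delta$.

Choose $s_1$ in the second sixth of $I$ and $s_2$ in the fifth, both with $|\Delta|\le6M\varepsilon$. Comparing traces at these points gives $\sum\operatorname{Tr}S=O(T_4)$ for the jumps between them.

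By Cauchy–Schwarz and (2), $\Delta x$ varies by $O(\sqrt{T_4\mu(I)}+\mu(I))$ on $[s_1,s_2]$. The block $\Delta P_{21}$ has derivative $O(T_2)$, and positivity of $S$ gives
$$|S_{21}|\le\sqrt{S_{11}\operatorname{Tr}BSB^\top}+CT_2S_{11}.$$
Thus $\Delta P_{21}$ varies by $O(T_2T_4+\sqrt{T_4\mu(I)}+\mu(I))$. It follows that $|\Delta x|+|\Delta P_{21}|=O(h^2M^6)$.

The scalar $\Delta P_{11}$ increases at rate $w_1$ between jumps. Its upward jumps on a subinterval $I'\subset I$ total at most $\mu(I')$. Suppose that $|\Delta P_{11}|=y>4\mu(I')$ at a point in the middle third of $I'$. Then $|\Delta P_{11}|\ge y/2$ on a stretch of length $c\min(y,|I'|)$. This stretch precedes the point if the value is positive and follows it otherwise. Integrating gives
$$|\Delta P_{11}|\le C\big(\sqrt{\mu(I')}+\mu(I')/|I'|\big)\quad\text{on the middle third of }I'.\tag{5}$$
Taking $I'=I$ completes (3). Finally,
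$$A=\Delta P_{22}+O\big(T_2|\Delta P_{21}|+T_2^2|\Delta P_{11}|\big)=\Delta P_{22}+O(h^3M^8),$$
which gives (4). ∎

### 6.5 Two events of high probability

**Lemma 6.** With probability $1-o(1)$, every good chain visits a vertex of $G$ in the middle third of every calm slot.

*Proof.* In each slot, select $\lceil M/4\rceil$ live children that lie in its middle third, at distance at least $T_3$ from the ends of that third.

Consider a selected child $[r,r']$ whose bump has parameter $Z$. Say that an edge *fits* it if the edge reaches both heights and the change in $a_{22}$ between its first visits to them is within $h^3M^{11/2}$ of $-T_2^3Z$. For a fixed edge, this change is deterministic. Since $T_2^3=h^3M^6$, a fit has probability $O(M^{-1/2})$, independently for different children. The probability that some edge fits all selected children of some slot is at most
$$e^MM^q\,(CM^{-1/2})^{M/4}=o(1).$$

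Suppose that a good chain visits no vertex in the middle third of a calm slot. One edge then covers that third. Any visit to height $r$ or $r'$ occurs with $s$ in the slot. At these heights $v=\bar v$, so $A=\Delta P_{22}$. The variation of $A$ on the slot is $O(h^3M^5)$, so this edge fits every selected child. ∎

**Lemma 7.** For each slot $I$, let $V_I\subset V$ be a set that depends on the track only through $\theta$. With probability $1-o(1)$, every good chain has at least $M^{q-4}/2$ calm slots $I$ in whose middle third it visits at most
$$|V_I|\,h^{3m}M^{15m+1}$$
vertices of $V_I$.

*Proof.* Condition on $\theta$. Partition $\mathbb S^{d-1}\cong\mathbb R^m$ into nested grids of cubes with sides
$$\sigma_j=c_0T_{j-1}^3=c_0h^3M^{3j-3},\qquad 4\le j\le q-1 .$$
Each cube of side $\sigma_j$ consists of $M^{3m}$ cubes of side $\sigma_{j-1}$. Place each vertex of $V_I$ at its coordinate $a_{22}$.

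Call a cube *heavy for $I$* if it holds more than a fraction $M^{-3m}\log M$ of the vertices in its parent. At most a fraction $1/\log M$ of the children of a cube are heavy. For $5\le j\le q-1$, let $\mathcal H_{I,j}$ be the $\sigma_{j-1}$-neighborhood of the union of the heavy cubes of side $\sigma_{j-1}$. It occupies a fraction $O(1/\log M)$ of any translate of a cube of side $\sigma_j$.

Fix $j$, a live interval $I^+$ of level $j+1$, and $A_0\in\mathbb S^{d-1}$. Let $X_i$ be the fraction of the slots $I$ in the $i$th live child of $I^+$ for which
$$Z_I+A_0\in\mathcal H_{I,j}.\tag{6}$$
Condition on all bumps except those of these $M-1$ children, and reveal the latter in order. The first $i$ determine $X_i$. Given the first $i-1$, each relevant $Z_I$ is uniform on a cube of side $\sigma_j$. Hence $X_i\in[0,1]$ has conditional mean $O(1/\log M)$.

By the Azuma–Hoeffding inequality, the average of the $X_i$ is at most $C/\log M$, except with probability $\exp(-cM/\log^2M)$. Take a union bound over $j$, over $I^+$, and over all $A_0$ in a grid of mesh $h^3$ in the unit ball. There are only polynomially many choices in $M$, so all these bounds hold with probability $1-o(1)$.

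On this event, take any good chain. For each calm $I^+$, Lemma 4 provides a grid matrix $A_0$ with $|A-A_0|=O(h^3M^{j+2})$ throughout $I^+$. Discard each slot that is not calm, has an ancestor that is not calm, or satisfies (6) for some $j$ with these choices. Only a fraction $O(1/\log M)$ is discarded.

Consider the vertices visited in the middle third of a remaining slot. By (4), for each $j\ge5$ their coordinates $a_{22}$ differ from the corresponding $Z_I+A_0$ by
$$O(h^3M^{j+2}+h^3M^8)=o(\sigma_{j-1}).$$
They therefore lie in no heavy cube. The case $j=5$ also confines them to at most $2^m$ cubes of side $\sigma_4$. The number of them in $V_I$ is thus at most
$$2^m|V_I|\,(M^{-3m}\log M)^{q-5}\le|V_I|\,h^{3m}M^{15m+1}$$
for large $M$. ∎

### 6.6 Proof of Theorem 1

For (a), let $V_I$ consist of the vertices with height in $I$ that satisfy (3). Since $\theta$ has bounded density on a bounded set,
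$$\mathbb E\sum_I|V_I|\le C|V|\,(h^2M^7)^{2d-2}\,h^{3/2}M^3 .\tag{7}$$
If a good chain exists and the events of Lemmas 6 and 7 hold, then Lemma 5 gives
$$\sum_I|V_I|\ge\tfrac12M^{q-4}\,h^{-3m}M^{-15m-1}.\tag{8}$$
Recall that $M^q=\tau/h$ and $2\kappa=4d+3m-3/2$. Markov's inequality yields
$$\mathbb P\big(Y(G)\le c^\star+\varepsilon\big)\le o(1)+|V|\,\varepsilon^{\kappa}M^{14d+15m}.\tag{9}$$

For (b), also require $|a_{11}-\theta_{11}|\le\varepsilon M^2$ in the definition of $V_I$. This multiplies the bound (7) by at most $h^{1/2}$.

Pack the middle third of a calm slot with intervals $I'$ of length $M^2\varepsilon$. At least half have $\mu(I')\le CM^3\varepsilon^2$. Each of these has a vertex in its middle third. Otherwise, because jumps occur only at vertices, $\Delta P_{11}$ would be linear with slope $w_1$ there, forcing $\mu(I')\ge cM^4\varepsilon^2$. By (5) and Lemma 5, this vertex belongs to $V_I$.

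The chain thus visits at least $1/h$ distinct vertices of $V_I$ in the middle third of each calm slot. This multiplies the bound (8) by $1/h$. Hence (9) holds with $\kappa+3/4$ in place of $\kappa$.

Since $M\le\varepsilon^{-1/(2q)}$, we may choose $q$ so that $M^{14d+15m}\le\varepsilon^{-\beta/2}$. With $\beta'=1/(3q)$, the assumed edge bound implies $|E|\le e^M$ for large $M$. This proves the theorem for $\varepsilon=\tau^2M^{-2q}$. Consecutive values of this form have ratio tending to one, so rounding $\varepsilon$ upward gives the general case. ∎

## 7 Convergence Rate of Uniform Sampling

We prove Theorem 2 by constructing $O(\varepsilon^{-1/2})$ regions such that any choice of one sample from each gives a near-optimal walk. Put $h=\sqrt\varepsilon$.

On $\mathcal K$, the infimum defining $\phi$ can be restricted to $|o|\le L+1$. The functions $\phi_o$ then have uniformly bounded first and second derivatives. Consequently $\phi$ is Lipschitz and $\phi-C|b|^2$ is concave. In particular,
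$$\phi((1-\lambda)b+\lambda b')\ge(1-\lambda)\phi(b)+\lambda\phi(b')-C\lambda(1-\lambda)|b-b'|^2.\tag{10}$$
Also, $\phi$ is nonincreasing in $P$, and for small $\delta>0$,
$$\phi(x,P-\delta W)\ge(1+c\delta)\,\phi(x,P).\tag{11}$$

### 7.1 Construction of a polygonal lift

Let $z=(x,s,Q)$ lift the optimal path with $ds=|dx|$, so that $J(z)=c^\star$. We have $dF=\langle\nabla F,W\rangle ds-\langle\nabla F,dQ\rangle$, and $-\nabla F$ is uniformly positive definite. For large $C_0$, the parameter
$$t=C_0s+F(P)$$
therefore satisfies $dt\asymp ds+d\operatorname{Tr}Q\asymp|dz|$. Use this parameter. Its range has length $\asymp1$.

Call a lift $\tilde z$ an *average* if it has the same parameter interval and endpoints as $z$, and each point $(t,\tilde z(t))$ is a convex combination of points of the graph of $z$ with parameters $t+O(h)$. Taylor's formula gives $F(\tilde P)=t-C_0\tilde s+O(\varepsilon)$. Integration by parts then gives
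$$J(\tilde z)=c^\star-\int(\tilde s-s)\,dt+O(\varepsilon).\tag{12}$$

By concavity, $\phi\ge\chi^2-O(\varepsilon)$ along an average. Add $C\varepsilon W$ to $Q$ at its start, follow the translated lift, and add $C\varepsilon$ to $s$ at its end. By (11), the result projects to a collision-free path between the given beliefs, and $J$ changes by $O(\varepsilon)$. Lemma 2 implies
$$J(\tilde z)-\int(d\tilde s-|d\tilde x|)\ge c^\star-O(\varepsilon).\tag{13}$$

Let $\bar z$ interpolate $z$ linearly at the endpoints and at those points of a uniformly shifted grid of mesh $h$ that are at least $h$ from both ends. Farther than $2h$ from the ends, $\mathbb E\bar s$ is the convolution of $s$ with the symmetric tent kernel on $[-h,h]$. As $s$ is Lipschitz, $\mathbb E\int(\bar s-s)\,dt=O(h^2)$. By (12), we can fix a shift with $J(\bar z)\le c^\star+O(\varepsilon)$.

Write $z_0,\dots,z_K$ for the nodes, and put $\Delta_i=z_i-z_{i-1}=(\Delta x_i,\Delta s_i,\Delta Q_i)$. Then $K=O(1/h)$ and, using (13),
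$$\Delta s_i+\operatorname{Tr}\Delta Q_i\asymp h,\qquad \Delta s_i-|\Delta x_i|=O(\varepsilon).\tag{14}$$

**Lemma 8.** Cutting any set of corners of $\bar z$ by chords over disjoint parameter intervals gives a lift with $J\le c^\star+O(\varepsilon)$.

*Proof.* Let $\nu_i$ be the slope of $\bar s$ on segment $i$. Cutting corner $i$ at parameter distances $r,r'=O(h)$ along its two segments changes $\int\bar s\,dt$ by $rr'(\nu_{i+1}-\nu_i)/2$. The result of such cuts is an average.

First cut exactly the corners with $\nu_{i+1}>\nu_i$, using $r=r'=h/2$. Equations (12) and (13) give $\sum(\nu_{i+1}-\nu_i)^+=O(1)$. The slopes are bounded, so $\sum|\nu_{i+1}-\nu_i|=O(1)$. The claim now follows from (12). ∎

### 7.2 Construction of the regions $\mathcal R_i$

Let $\iota=(0,1,I)$, an interior point of $\mathcal C$. Define the convex sets
$$U_i=\{\zeta:|\zeta|\le\varepsilon,\ \ \Delta_i/3+h^3\iota\pm\zeta\in\mathcal C\}.$$
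Choose any $f_i\in[1/3,1/2]$, $\lambda_i\in[0,\sqrt h]$ and $\zeta_i\in U_i$. Associate with segment $i$ the three nodes
$$y_i=z_{i-1}+f_i\Delta_i,\qquad y_i+\lambda_i(0,0,\Delta Q_i),\qquad y_i+\lambda_i\Delta_i .$$
The polygon from $z_0$ through these nodes to $z_K$ has $J\le c^\star+O(\varepsilon)$. Without the middle nodes, this is Lemma 8. Each middle node changes $F$ by $O(h^{3/2})$ over an $s$-length $O(h^{3/2})$, which contributes $O(Kh^3)=O(\varepsilon)$ in total. All nodes have $\phi\ge\chi^2-O(\varepsilon)$ and $\operatorname{Tr}P\le R$.

Number the nodes $j=1,\dots,3K$. Translate node $j$, belonging to segment $i$, by
$$\zeta_i+3jh^3\iota+(0,0,C_1\varepsilon W).$$
Translate $z_K$ by $C_2\varepsilon(0,1,W)$, which does not change its projection.

By (11), a large $C_1$ makes every intermediate node satisfy $\operatorname{Tr}P\le R$ and $\phi\ge\chi^2+C_3\varepsilon$, with $C_3$ as large as we wish. For small $\varepsilon$, these nodes also have $P\succeq2\rho I$, so they lie in the sampling domain. Consecutive nodes are $O(h)$ apart, with a constant independent of $C_1,C_2$ once $\varepsilon$ is small. By (10), all segments are collision-free, including the first and the last.

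For large $C_2$, the definition of $U_i$ puts every increment of the translated polygon in $h^3\iota+\mathcal C$. It is therefore a lift. It remains a collision-free lift after we move the first and third nodes of each triple by $O(\varepsilon^2)$ so that they project to the grid.

All nodes have moved by $O(\varepsilon)$, and the polygons have bounded variation. Integration by parts shows that $\int F\,ds$ has changed by $O(\varepsilon)$. By Lemma 2, the projected path has cost at most $c^\star+O(\varepsilon)$.

The belief at the middle node of segment $i$ ranges over a translate $\mathcal R_i$ of
$$\pi U_i+[0,\tfrac16]\,\pi\Delta_i+[0,\sqrt h]\,(0,-\Delta Q_i).\tag{15}$$
If every $\mathcal R_i$ contains a sample, the polygonal roadmap contains a path of the kind just constructed. For straight edges, take $\lambda_i=0$ and keep only the middle nodes. The same argument applies, with the last term of (15) omitted.

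### 7.3 Probability of sampling every region

**Lemma 9.** In each row of Theorem 2, $\operatorname{vol}\mathcal R_i\ge c\varepsilon^k$.

*Proof.* The convex set $\pi U_i$ has diameter $O(\varepsilon)$ and contains a ball of radius $ch^3$ about the origin. It also contains two kinds of larger discs.

Suppose that $\Delta s_i\ge ch$, and put $u=\Delta x_i/\Delta s_i$. Since $|u|\le1$,
$$|\Delta x_i/3\pm\xi|\le\Delta s_i/3\pm\langle u,\xi\rangle+\frac{3|\xi|^2}{2\Delta s_i}.$$
Thus $\pi U_i$ contains $(\xi,\langle u,\xi\rangle W)$ for all $|\xi|\le c\varepsilon$.

Suppose that $\operatorname{Tr}\Delta Q_i\ge ch$. Then $\Delta Q_i/3\succeq c'h\,vv^\top$ for some unit vector $v$, and
$$c'h\,vv^\top\pm(v\xi^\top+\xi v^\top)\succeq-\xi\xi^\top/(c'h).$$
Thus $\pi U_i$ contains $(0,v\xi^\top+\xi v^\top)$ for all $|\xi|\le c\varepsilon$.

These discs are $d$-dimensional and uniformly transverse. By (14), at least one is always present, so
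$$\operatorname{vol}\pi U_i\ge c\,\varepsilon^dh^{3(N-d)}=c\,\varepsilon^{\kappa+3/4+d/2}.$$
For a steady instance both are present, and
$$\operatorname{vol}\pi U_i\ge c\,\varepsilon^{2d}h^{3m}=c\,\varepsilon^{\kappa+3/4}.$$

Equation (14) also gives $|\pi\Delta_i|\ge ch$. The second term of (15) therefore provides $c\varepsilon^{-1/2}$ disjoint translates of $\pi U_i$. This proves the two rows with straight edges.

For a steady instance, $|\Delta x_i|\asymp|\Delta Q_i|\asymp h$. The last two terms of (15) then form a parallelogram with sides of order $h$ and $h^{3/2}$, and with angles bounded away from zero. It provides $c\varepsilon^{-3/4}$ disjoint translates, which proves the remaining row. ∎

The probability that some region contains no sample is at most $K\exp(-cn\varepsilon^k)$. For $\varepsilon=C(\log n/n)^{1/k}$ with $C$ large, this is at most $n^{-2}$. This proves Theorem 2. ∎

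## 8 Conclusion and Future Work

For $d\ge3$, obstacle-independent roadmaps with polynomially many edges have optimal vertex exponent exactly $\kappa$ on steady instances. Uniform sampling attains it, but the move and sense edges of IG-PRM* cannot. On all admissible instances, the exponent lies between $\kappa$ and $\kappa+d/2+1/4$.

We have not closed the latter gap, and our lower bound does not cover the plane. Its obstacles are curved and depend on $\varepsilon$, so particular environments may allow faster convergence. It also concerns the sum of the edge costs. It does not apply to methods that adapt the roadmap to the obstacles or modify the returned path, such as the lossless modification of Zinage et al. (2023) or the smoothing of Pedram and Tanaka (2023). How much these methods can gain remains open.

## Appendix A: Proof of Lemma 1

Fix a small $\nu>0$ and a partition, and write $\gamma(t_i)=(x_i,P_i)$. Form the chain through the beliefs $(x_i,(1-\nu)P_i)$, with a transition of length zero from the start of $\gamma$ and another to its end. These two transitions cost $O(\nu)$ and $0$.

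If consecutive means are close enough, every ellipsoid of the transition leaving $(x_i,(1-\nu)P_i)$ lies in the ellipsoid of $\gamma(t_i)$. This choice does not involve the obstacles.

Let $\ell_i=|x_{i+1}-x_i|$. In (1), scaling both covariances by $1-\nu$ amounts to replacing $W$ by $W/(1-\nu)$. Since
$$P_i+\ell_iW/(1-\nu)\preceq(1+C_\gamma\nu\ell_i)(P_i+\ell_iW),$$
the total cost is at most $c(\gamma)+O_\gamma(\nu)$. Choose $\nu$ small. ∎

## Appendix B: Proof of Lemma 2

Consider one piece of a partition, from $(x_i,s_i,Q_i)$ to $(x_{i+1},s_{i+1},Q_{i+1})$. Its travel cost is at most $\int|dx|$. On this piece, $P\preceq P_i+(s-s_i)W$. By monotonicity in (1),
$$2\mathcal D_{\rm info}\le\log\frac{\det(P_i+(s_{i+1}-s_i)W)}{\det P_{i+1}}\le\log\frac{\det P_i}{\det P_{i+1}}+\int\operatorname{Tr}(WP^{-1})\,ds .$$
Summing proves the inequality.

Conversely, $2\mathcal D_{\rm info}\ge\log(\det\hat P/\det P')$. Summing this over partitions whose mesh tends to zero gives $c(\pi z)\ge J(z)$ when $ds=|dx|$. ∎

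## Appendix C: Proof of Lemma 3

For $y\in\mathbb R^d$, put $\ell_y(\Delta)=2y^\top\Delta x+y^\top\Delta P\,y$. If $o=x+Py$, direct expansion at $b=(x,P)$ gives
$$\phi_o=y^\top Py,\qquad D\phi_o[\Delta]=-\ell_y(\Delta),$$
$$D^2\phi_o[\Delta,\Delta]=2(\Delta x+\Delta P\,y)^\top P^{-1}(\Delta x+\Delta P\,y).\tag{16}$$

**Contact directions.** Consider the equations
$$p|y|^2=\chi^2,\qquad \ell_y(\bar g)=2y_d+\sum_{i\ge2}w_iy_i^2=0 .$$
Their gradients are independent at the solutions $\pm(\chi/\sqrt p)e_1$. Let $\mathcal N$ be a small neighborhood of these two points in the solution set, invariant under sign changes of $y_1,\dots,y_{d-1}$. Take it so small that the gradients remain independent and $e_d+(W-\bar v\bar v^\top)y\ne0$. Each of its two pieces is a graph over $y'=(y_2,\dots,y_{d-1})$, with
$$y_d=-\tfrac12\sum_{1<i<d}w_iy_i^2+O(|y'|^4).$$
Since $d\ge3$, the coordinate $y_d$ is not constant.

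We claim that the forms $\ell_y$, $y\in\mathcal N$, span the dual of $\{\Delta:\Delta x_d=0\}$. Suppose that they all vanish at a vector with $\Delta x=(\xi_i)$, $\xi_d=0$, and $\Delta P=(\xi_{ij})$. Separating terms by their behavior under sign changes shows that each of
$$\xi_{ij}y_iy_j\ \ (i<j<d),\qquad y_i(\xi_i+\xi_{id}y_d)\ \ (i<d),\qquad \sum_i\xi_{ii}y_i^2$$
vanishes on $\mathcal N$. The first two families force $\Delta x$ and all off-diagonal entries to vanish. In the last expression, $y'=0$ gives $\xi_{11}=0$. The quadratic terms in $y'$ then give $\xi_{ii}=0$ for $1<i<d$, and finally $\xi_{dd}=0$. This proves the claim.

Choose a finite spanning set $\mathcal N_0\subset\mathcal N$ that is invariant under the same sign changes. The matrix $\sum_{\mathcal N_0}yy^\top$ is diagonal. Let $H=c_2\sum_{\mathcal N_0}yy^\top$, with $c_2>0$ chosen to give the required $H_{11}$.

**Contacts are obstacles.** Fix a track, a parameter $t$, and $y\in\mathcal N_0$. The implicit function theorem gives $\tilde y=y+O(\eta)$ with
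$$\tilde y^\top P^\star(t)\tilde y=\chi^2,\qquad \ell_{\tilde y}(b^{\star\prime}(t))=0 .$$
Put $o=x^\star(t)+P^\star(t)\tilde y$. The function $\phi_o(b^\star(\cdot))$ has value $\chi^2$ and derivative zero at $t$. By (16), its second derivative throughout $[-\eta,\eta]$ is
$$\tfrac2p\,|e_d+(W-\bar v\bar v^\top)y|^2+O(\eta)>0 .$$
Thus $o$ lies in none of the open ellipsoids of the track, so $o\in\mathcal X_{\rm obs}$.

**The inequality.** If $b^\star(t)+\Delta$ is free, Taylor's formula for $\phi_o$ gives $\ell_{\tilde y}(\Delta)\le C|\Delta|^2$. Hence $\ell_y(\Delta)\le C\sqrt\eta\,|\Delta|$ for all $y\in\mathcal N_0$.

Since $\Delta x\perp u$, we have $|\Delta x_d|\le C\eta|\Delta|$. The spanning property then gives $\sum_y|\ell_y(\Delta)|\ge c|\Delta|$. Therefore
$$-\langle H,\Delta P\rangle=-c_2\sum_y\ell_y(\Delta)+O(\eta|\Delta|)\ge c_2\sum_y|\ell_y(\Delta)|-C\sqrt\eta\,|\Delta|\ge c|\Delta|$$
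for small $\eta$. ∎
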